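# Feasibility and Minimization on Constant-Parity Jump Systems with a Few Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an M-convex function on a finite constant-parity jump system in $\mathbf{Z}^n$, given by an oracle and one point of its domain, together with $m$ linear equations whose integer coefficients have absolute value at most $\Delta$. We give a randomized fixed-parameter algorithm, with parameters $m$ and $\Delta$, for finding a point of the jump system that satisfies the equations. In contrast, minimization admits no fixed-parameter algorithm, even for a linear objective. For integer-valued functions it takes polynomial time when $m$ and $\Delta$ are fixed, and for $m\ge2$ the best possible exponent of $n$ is $(2\Delta+1)^{\Theta(m)}$. We also show that a feasible point is optimal whenever it is optimal within $l_1$-distance $(6m\Delta)^{4m+1}$.

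## 1 Introduction

M-convex functions on constant-parity jump systems, due to Murota [15], combine discrete convex analysis [14] with the jump systems of Bouchet and Cunningham [2]. They include valuated matroids, valuated delta-matroids, and the minimum weight of a factor as a function of its degree sequence. Their unconstrained minimization is well understood. Murota and Tanaka [16] analyzed the steepest descent algorithm, and Shioura and Tanaka [17] gave a polynomial-time algorithm.

The problem from which this theory arose, however, has a constraint. In the minsquare factor problem of Apollonio and Sebő [1], the number of edges is prescribed. Murota [15] showed that under the constraint $x(V)=k$, local optimality within $l_1$-distance four implies global optimality, although the feasible set need not be a jump system (see also [16, Remark 2.6]).

We study the general form of this problem. Let $f:J\to\mathbf{R}$ be M-convex on a constant-parity jump system $J\subseteq\mathbf{Z}^V$, and put $n=|V|$. Let $A$ be an integer matrix with $m\ge1$ rows and entries of absolute value at most $\Delta$, a positive integer. The problem is

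$$\mathrm{P}(b):\qquad \text{minimize } f(x)\quad\text{subject to } x\in J,\ Ax=b .$$

We denote the number of distinct columns of $A$ by $N$, so that $N\le(2\Delta+1)^m$.

For the bases of a matroid, Eisenbrand, Rohwedder and Węgrzycki [4] proved sensitivity and proximity bounds for the feasibility problem and derived a fixed-parameter algorithm. Related results concern minimum-cost bases with group labels [9] and approximately feasible solutions for M-convex functions on base polyhedra [12]. Fixed-parameter algorithms are also known for problems on delta-matroids represented by matrices [3] and for matching problems with additional variables [8].

The method of [4] rests on the convexity of base polyhedra and on matroid intersection. Neither is available here. A jump system may have holes, and prescribing the sums of $x$ over the classes of a partition already includes the matroid parity problem.

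Our results are as follows. In the first two, $J\subseteq[-K,K]^V$ is given by an oracle and one of its points.

1. **Feasibility is fixed-parameter tractable** (Theorem 5.6). A randomized algorithm finds a feasible point of $\mathrm{P}(b)$, if there is one, in time $2^{\mathrm{O}((2\Delta+1)^{2m})}\,\mathrm{poly}(n,\log K)$.

2. **Minimization is not, and its exponent is determined** (Theorems 6.2 and 6.3). For fixed $m,\Delta$ and integer-valued $f$, the problem is solvable deterministically in time $n^{\mathrm{O}(N)}$ after polynomial-time preprocessing. For every $m\ge2$ and $\Delta$, there are instances with $N\ge(2\Delta+1)^{0.3(m-1)}$ that require $(n/N)^N/3$ oracle calls, even with randomization. A similar bound holds for a linear objective on an even delta-matroid with $N$ prescribed class sums.

3. **Local optimality implies global optimality** (Theorem 4.3). The radius $(6m\Delta)^{4m+1}$ suffices for every $f$ and $n$, and optimal solutions obey a corresponding sensitivity bound.

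The feasibility algorithm has two ingredients. A min-max formula reduces prescribed sums to prescribed parities. For parities, we show that either some variable can be fixed without losing feasibility, or a random assignment to a whole class succeeds with probability bounded below independently of $n$.

Section 2 collects known facts and Section 3 gives examples. Local optimality is treated in Section 4, feasibility in Section 5, and minimization in Section 6.

## 2 Definitions and Fundamental Properties

We write $\chi_u$ for the unit vector of $u\in V$, put $x(U)=\sum_{v\in U}x(v)$, and denote by $[x,y]$ the smallest integer box containing $x$ and $y$. The set $\mathrm{Inc}(x,y)$ consists of the vectors $s=\pm\chi_u$ with $x+s\in[x,y]$. Functions take the value $+\infty$ outside their domains.

**Definition 2.1.** Let $\emptyset\ne J\subseteq\mathbf{Z}^V$. A function $f:J\to\mathbf{R}$ is *M-convex* if, for all $x,y\in J$ and $s\in\mathrm{Inc}(x,y)$, some $t\in\mathrm{Inc}(x+s,y)$ satisfies

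$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t). \tag{2.1}$$

The set $J$ is a *constant-parity jump system* if the zero function on $J$ is M-convex. If in addition $J\subseteq\{0,1\}^V$, it is an *even delta-matroid*.

This agrees with the usual definition of a constant-parity jump system by a lemma of Geelen (see [15]). The parity of $x(V)$ is constant on $J$, and any $x,y\in J$ are joined in $J\cap[x,y]$ by steps of $l_1$-length two.

M-convexity is preserved by translation, reflection of coordinates, direct sum, addition of a separable convex function, and restriction to a box that meets the domain. The set of minimizers, if nonempty, is a constant-parity jump system. These facts are immediate from (2.1). We put $f[p](x)=f(x)+\langle p,x\rangle$.

**Theorem 2.2** (Murota [15]). *Let $J$ be a constant-parity jump system and $f:J\to\mathbf{R}$.*

(1) *If $f$ is M-convex and $x\in J$ is not a minimizer, then $f(y)<f(x)$ for some $y$ with $\|x-y\|_1=2$.*

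(2) *If, for all $x,y\in J$ with $\|x-y\|_1=4$, inequality (2.1) holds for some $s\in\mathrm{Inc}(x,y)$ and $t\in\mathrm{Inc}(x+s,y)$, then $f$ is M-convex.*

For a partition of $V$ into *classes* $V_1,\dots,V_N$, put $\hat x=(x(V_1),\dots,x(V_N))$.

**Theorem 2.3** (Kobayashi, Murota and Tanaka [7]).

(1) *If $f$ is M-convex with finite domain, its aggregation $c\mapsto\min\{f(x)\mid\hat x=c\}$ is M-convex.*

(2) *If $J'\subseteq\mathbf{Z}^N$ is a constant-parity jump system, so is its splitting $\{x\in\mathbf{Z}^V\mid\hat x\in J'\}$.*

The next theorem was first proved by Lassota and Ligthart [8] for strongly base orderable functions.

**Theorem 2.4** (Liu [10]). *Let $f:J\to\mathbf{R}$ be M-convex, and let $z=\sum_j\mu_jx_j$ be a convex combination of points $x_j\in J$ such that $z-x_j\in2\mathbf{Z}^V$ for all $j$. Then $z\in J$ and $f(z)\le\sum_j\mu_jf(x_j)$.*

In all algorithmic statements we assume that $J\subseteq[-K,K]^V$, that $f$ is integer-valued with $|f|\le W$ on $J$, and that we are given $K$, $W$, a point of $J$, and an oracle evaluating $f$. An M-convex function can then be minimized with $\mathrm{poly}(n,\log K)$ evaluations and arithmetic operations [17]. For $J\subseteq\{0,1\}^V$, the steepest descent algorithm of [16] needs $\mathrm{O}(n^3)$ evaluations.

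## 3 Examples

**Example 3.1.** Let $J$ be the set of degree sequences of the subgraphs of a graph. Let $f(x)$ be the minimum weight of a subgraph with degree sequence $x$, plus a separable convex function of $x$. Then $f$ is M-convex [15, 16]. The equations of $\mathrm{P}(b)$ can prescribe the total degree of each of several groups of vertices.

**Example 3.2.** Suppose that the ground set of a matroid is partitioned into $N$ pairs $\{u,v\}$. In the incidence vectors of the bases, replace $x(v)$ by $1-x(v)$ for one element $v$ of each pair. The result is an even delta-matroid, and a base is a union of pairs exactly when all class sums of its image equal one. By the oracle lower bound for matroid parity [6], exponential dependence on $N$ is therefore unavoidable even for feasibility.

The following construction will give our lower bounds. Let $N$ be even and $V=\{1,\dots,N\}\times\{1,\dots,r\}$, with classes $V_i=\{i\}\times\{1,\dots,r\}$. We identify subsets of $V$ with their incidence vectors. A *transversal* is a set with exactly one element in each class.

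For a set $X$ of even size, let $e(X)$ be the number of classes that contain an even number of elements of $X$. Note that $e(X)$ is even. Take $\theta\ge0$, and assign an arbitrary number $\kappa(T)\ge2\theta$ to each transversal $T$. Define

$$F(X)=\begin{cases}\theta\, e(X) & (e(X)>0),\\ \min\{\kappa(T)\mid T\subseteq X\} & (e(X)=0).\end{cases} \tag{3.1}$$

**Theorem 3.3.** *For every such $\theta$ and $\kappa$, formula (3.1) defines an M-convex function on the sets of even size.*

The proof is in Appendix A.

## 4 Local Optimality and Sensitivity

We begin with a proximity theorem for long steps. For base polyhedra, a theorem of this kind is due to Moriguchi, Murota and Shioura [13]. A *direction* is a vector $\pm\chi_u$ or $\pm\chi_u\pm\chi_v$ with $u\ne v$.

**Theorem 4.1.** *Let $f:J\to\mathbf{R}$ be M-convex and let $\alpha$ be a positive even integer. If $x\in J$ satisfies $f(x+\alpha d)>f(x)$ for every direction $d$, then every minimizer $x^*$ of $f$ satisfies $\|x^*-x\|_1\le3\alpha n^2$.*

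*Proof.* We may assume that $x=0$ and $x^*\ge0$. Call $z\in J$ *dominant* if $z\ge0$ and $z$ minimizes $f$ on $[0,z]$. Thus $x^*$ is dominant. We first show that

$$z\text{ dominant},\ z(u)>0\ \Longrightarrow\ z-\chi_u-\chi_v\text{ is dominant for some }v\in V. \tag{4.1}$$

Let $y$ minimize $f$ on $[0,z-\chi_u]$, and apply (2.1) to $z$, $y$ and $s=-\chi_u$. Then $t=-\chi_v$ for some $v$, possibly $v=u$. Since $y-s-t\in[0,z]$, we have $f(y-s-t)\ge f(z)$. Hence $f(z+s+t)\le f(y)$, which proves (4.1).

Suppose that a dominant point has $k\ge3$ positive coordinates. Using (4.1), we can reduce the smallest of them to zero while keeping at least the fraction $1-2/k$ of the $l_1$-norm. Since $\prod_{k=3}^n(1-2/k)\ge1/n^2$, there is a dominant point of norm at least $\|x^*\|_1/n^2$ supported on at most two coordinates $u,v$. Write it as $(a,b)$ with $a\ge b\ge0$. It suffices to show that $a-b<\alpha$ and $b<\alpha$.

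Reducing the second coordinate to zero gives a dominant point $(a',0)$ with $a'\ge a-b$. If $a'\ge\alpha$, then $f(\alpha,0)\le f(0)$ by Theorem 2.4, contrary to the assumption. Hence $a-b<\alpha$.

We next claim that $f(2,2)\le f(0)$ whenever this plane contains a dominant point $(k,l)\ge(2,2)$. Choose such a point with $k+l$ minimum, say with $k\ge l$. By (4.1) we cannot have both $k\ge4$ and $l\ge3$. Thus $(k,l)=(3,3)$, or $l=2$ and $k$ is even. By dominance, the claim follows from

$$f(0)+f(k,l)\ge f(2,2)+f(k-2,l-2). \tag{4.2}$$

This is trivial for $(k,l)=(2,2)$. The other cases are as follows.

- Let $(k,l)=(3,3)$. Exchange between $0$ and $(3,3)$ with $s=\chi_u$ gives the pair $(1,1),(2,2)$ or the pair $(2,0),(1,3)$. A further exchange with $s=-\chi_u$ turns the latter pair into the former.
- Let $l=2$, $k\ge4$ and $(1,1)\notin J$. Exchange between $0$ and $(k,2)$ with $s=\chi_v$ must give $(0,2),(k,0)$. A further exchange with $s=\chi_u$ must give $(2,2),(k-2,0)$.
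- Let $l=2$, $k\ge4$ and $(1,1)\in J$. Two exchanges with $s=\chi_v$ give
$$f(1,1)+f(k,2)\ge f(2,2)+f(k-1,1),$$
$$f(0)+f(k-1,1)\ge f(1,1)+f(k-2,0).$$
All terms are finite, and addition yields (4.2).

If $b\ge\alpha$, we apply the claim with the origin placed successively at $(0,0),(2,2),\dots,(\alpha-2,\alpha-2)$. This gives $f(\alpha,\alpha)\le f(0)$, a contradiction. ■

From now on, put

$$H=(2m\Delta)^m,\qquad R=(6m\Delta)^{4m+1}.$$

A determinant of order at most $m$ with entries in $[-2\Delta,2\Delta]$ has absolute value at most $H$.

**Lemma 4.2.** *Let $f:J\to\mathbf{R}$ be M-convex. Suppose that $x,y\in J$ satisfy the following for all $z\in[x,y]$:*

(i) *if $Az=Ax$ and $\|z-x\|_1\le R$, then $f(z)\ge f(x)$;*

(ii) *if $Az=Ay$ and $z\ne y$, then $f(z)>f(y)$.*

*Then $\|x-y\|_1\le R+2mH\|Ax-Ay\|_\infty$.*

*Proof.* Restrict $f$ to $[x,y]$. Translate and reflect so that $x=0\le y$, changing the signs of the corresponding columns of $A$. Then aggregate the coordinates that have equal columns. This preserves (i), (ii), and $l_1$-distances from the two corners of the box. By Theorem 2.3 we may therefore assume that $J\subseteq[0,y]$ and $n\le(3\Delta)^m$. By adding $\varepsilon z(V)$ to $f(z)$ for a small $\varepsilon>0$, we may also assume that (i) is strict for $z\ne0$.

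Put $\alpha=2(m+1)H$ and $\rho=3\alpha n^2$.

*Step 1: multipliers at the corners.* Let $D$ be the set of directions $d$ with $\alpha d\in J$. All of them are nonnegative. Put $\sigma_d=f(\alpha d)-f(0)$. We claim that some $p\in\mathbf{R}^m$ satisfies

$$\sigma_d+\alpha\langle p,Ad\rangle>0\qquad(d\in D).$$

Otherwise the theorem of the alternative for strict inequalities gives a nonzero $\lambda\ge0$ with $\sum_d\lambda_dAd=0$ and $\sum_d\lambda_d\sigma_d\le0$. We can take $\lambda$ on an extreme ray of the cone $\{\lambda\ge0\mid\sum_d\lambda_dAd=0\}$. It then has at most $m+1$ nonzero entries, and by Cramer's rule these can be taken to be integers at most $H$.

The vector $z=2\sum_d\lambda_dd$ is nonzero, with $Az=0$ and $\|z\|_1\le2\alpha\le R$. It is a convex combination of $0$ and the points $\alpha d$, the latter having weights $2\lambda_d/\alpha$. All these vectors have even coordinates, so Theorem 2.4 gives

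$$f(z)\le f(0)+\frac2\alpha\sum_d\lambda_d\sigma_d\le f(0).$$

This contradicts the strict form of (i) and proves the claim.

By Theorem 4.1, all minimizers of $f[A^\top p]$ lie within distance $\rho$ of $0$. The same argument at the opposite corner, using (ii), gives $q\in\mathbf{R}^m$ such that all minimizers of $f[A^\top q]$ lie within distance $\rho$ of $y$.

*Step 2: a path between the minimizers.* For $0\le\tau\le1$, put $f_\tau=f[A^\top(p+\tau(q-p))]$. Suppose that $z$ minimizes some $f_\tau$, and take the largest such $\tau$. If $\tau<1$, Theorem 2.2(1) and finiteness give a point $z'$ at distance two from $z$ such that $f_{\tau'}(z')<f_{\tau'}(z)$ for values $\tau'>\tau$ arbitrarily close to $\tau$. Then $z'$ also minimizes $f_\tau$, and $\langle p-q,A(z'-z)\rangle>0$.

Repeating this step, we obtain a sequence $z_0,\dots,z_\ell$ from a minimizer of $f_0$ to a minimizer of $f_1$, with steps of length two. The integer vectors $a_j=A(z_j-z_{j-1})$ lie in $[-2\Delta,2\Delta]^m$ and satisfy $\langle p-q,a_j\rangle>0$.

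The system $\langle c,a_j\rangle\ge1$ $(1\le j\le\ell)$ is therefore solvable. By Cramer's rule it has a solution with $\|c\|_\infty\le H$. Hence

$$\ell\le\langle c,A(z_\ell-z_0)\rangle\le mH(\|Ay\|_\infty+2\Delta\rho).$$

Since $\|y\|_1\le2\rho+2\ell$, it remains to note that

$$2\rho(1+2mH\Delta)\le72m^2\Delta H^2n^2\le2(6m)^{2m+2}\Delta^{4m+1}\le R.\qquad■$$

**Theorem 4.3.** *Let $f$ be M-convex on a constant-parity jump system.*

(1) *A feasible point $x$ of $\mathrm{P}(b)$ is optimal if and only if $f(x)\le f(z)$ for every feasible $z$ with $\|z-x\|_1\le R$.*

(2) *If $x$ is optimal for $\mathrm{P}(b)$ and $\mathrm{P}(b')$ has an optimal solution, then some optimal solution $y$ of $\mathrm{P}(b')$ satisfies $\|x-y\|_1\le R+2mH\|b-b'\|_\infty$.*

*Proof.* (1) Suppose that $x$ satisfies the local condition but is not optimal. Let $y$ be a feasible point nearest to $x$ with $f(y)<f(x)$. Lemma 4.2 applies and gives $\|x-y\|_1\le R$, a contradiction.

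(2) Apply Lemma 4.2 to an optimal solution $y$ of $\mathrm{P}(b')$ nearest to $x$. ■

**Remark 4.4.** The radius in (1) cannot be smaller than $\Delta^m$. Take the points with even coordinate sum in $[0,2\Delta^m]^{m+1}$, the equations $x(i+1)=\Delta x(i)$ for $1\le i\le m$, and $f(x)=-x(1)$. The origin is not optimal, and every other feasible point is at distance at least $\Delta^m$ from it.

Both of our algorithms start from the following point. Rounding within a face of dimension at most $m$ is adapted from [4].

**Lemma 4.5.** *In time polynomial in $n$, $m$, $\log\Delta$, $\log K$ and $\log W$, one can either conclude that $\mathrm{P}(b)$ is infeasible or find $x^\circ\in J$ with the following properties. The point $x^\circ$ is optimal for $\mathrm{P}(Ax^\circ)$, and if $\mathrm{P}(b)$ is feasible, it has an optimal solution within $l_1$-distance $2R$ of $x^\circ$.*

*Proof.* We may assume that $\|b\|_\infty\le nK\Delta$. Consider the linear program

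$$\max\{\eta\mid\eta\le f(x)+\langle q,Ax-b\rangle\ \ (x\in J)\}$$

in the variables $(q,\eta)$. Its separation problem is M-convex minimization, so it is solvable in polynomial time by the equivalence of separation and optimization [5]. If it is unbounded, $\mathrm{P}(b)$ is infeasible.

Otherwise let $q$ be optimal and put $M=\operatorname{argmin}f[A^\top q]$. By duality, the polytope $\operatorname{conv}(M)\cap\{x\mid Ax=b\}$ is nonempty. Since we can optimize linear functions over $M$, we can compute a vertex $\bar x$ of this polytope [5]. Let $x^\circ$ minimize the M-convex function $\|x-\bar x\|_1$ on $M$. As a member of $M$, it is optimal for $\mathrm{P}(Ax^\circ)$.

The smallest face of $\operatorname{conv}(M)$ containing $\bar x$ has dimension at most $m$. The points of $M$ on it form a constant-parity jump system $M'$. The differences of these points are spanned by at most $m$ steps of length two, so all but $2m$ coordinates are constant on $M'$.

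Write $\bar x$ as the mean of a finite family of points of $M'$. Among families of the same size, choose one minimizing the sum of squared Euclidean norms. If two members differed by three or more in some coordinate, an exchange starting in that coordinate would decrease this sum. Hence every member is within $l_\infty$-distance two of $\bar x$, and $\|x^\circ-\bar x\|_1\le4m$.

Thus $\|Ax^\circ-b\|_\infty\le4m\Delta$, and Theorem 4.3(2) gives the bound $R+8m^2H\Delta\le2R$. ■

## 5 Algorithm for Feasibility

Until Theorem 5.6, let $J\subseteq\{0,1\}^V$ be an even delta-matroid and let $V_1,\dots,V_N$ be a partition of $V$. We write $x\oplus u$ for the vector obtained from $x$ by flipping coordinate $u$.

### 5.1 Prescribed parities

Given $\pi\in\{0,1\}^N$, we seek a member of

$$S=\{x\in J\mid x(V_i)\equiv\pi_i\pmod 2\ \ (1\le i\le N)\}.$$

The algorithm treats one class $V_i$ at a time and fixes its coordinates by restricting $J$. Let $C\subseteq V_i$ be the set of its coordinates not yet fixed, so that the coordinates in $V_i\setminus C$ are constant on $J$. Let $J_C$ and $S_C$ be the projections of $J$ and $S$ onto $C$. We call the members of $\{0,1\}^C$ *words*.

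Membership in $J_C$ can be tested by linear optimization, whereas we have no direct access to $S_C$. The next two lemmas show that information about $J_C$ is enough.

**Lemma 5.1.** *Let $z\in J$ and $u\in C$ satisfy $(z|_C)\oplus u\notin J_C$. If $S\ne\emptyset$, then some $x\in S$ has $x(u)=z(u)$.*

*Proof.* Let $x\in S$ with $x(u)\ne z(u)$. By the exchange property, there is $v\ne u$ such that both $x\oplus u\oplus v$ and $z\oplus u\oplus v$ belong to $J$. If $v\notin C$, the latter point projects to $(z|_C)\oplus u$, which is impossible. Hence $v\in C$, and $x\oplus u\oplus v\in S$. ■

**Lemma 5.2.** *If $S\ne\emptyset$ and $|J_C|\ge2^{|C|-1}$, then $|S_C|\ge2^{|C|-4N-1}$.*

*Proof.* Fix a linear order on $C$. For $a\in S_C$, call a position $u$ *forced* if no word of $S_C$ agrees with $a$ before $u$ and differs from it at $u$. Let $d(a)$ be the number of forced positions. Let $Q(a)$ be the cube of the $2^{d(a)}$ words that agree with $a$ at all unforced positions.

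These cubes partition $\{0,1\}^C$. They are disjoint because the first position at which two words of $S_C$ differ is unforced for both. To find the cube containing a word $w$, read $w$ from left to right and flip a bit whenever this is necessary for the part read so far to be a prefix of a word in $S_C$. In particular, $Q(a)\cap S_C=\{a\}$.

We claim that

$$w\in Q(a)\cap J_C\ \Longrightarrow\ \|w-a\|_1\le N-1. \tag{5.1}$$

Take $z\in J$ with $z|_C=w$ and $x\in S$ with $x|_C=a$. Call a class $V_j$ with $j\ne i$ *wrong* if $z(V_j)\not\equiv\pi_j$. As long as there is a wrong class, choose in it a coordinate $u$ with $z(u)\ne x(u)$, and use the exchange property to replace $z$ by a point $z\oplus u\oplus v\in J\cap[z,x]$.

This process ends, since $z$ approaches $x$. The number of wrong classes never increases, and it decreases by one whenever $v\in C$. Hence at most $N-1$ coordinates of $C$ change. At the end no class is wrong, and then $z\in S$ by constant parity. The word $z|_C$ has remained in $[w,a]\subseteq Q(a)$, so it now equals $a$. This proves (5.1).

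If $d=d(a)\ge4N$, then (5.1) and Chebyshev's inequality for the binomial distribution give

$$\frac{|Q(a)\cap J_C|}{|Q(a)|}\le\frac{d/4}{(d/4+1)^2}\le\frac14 .$$

Such cubes together contain at most $2^{|C|-2}$ words of $J_C$. The other cubes therefore contain at least $2^{|C|-2}$ words. Each of them has size at most $2^{4N-1}$ and contains a word of $S_C$. ■

**Parity Algorithm.** For $i=1,\dots,N$, carry out the following steps.

**S0** Put $C:=V_i$.

**S1** Draw $\lceil\log_2(2n+2)\rceil$ independent uniform words. For each such word $w$, find $z\in J$ minimizing $\|z|_C-w\|_1$ by steepest descent.

**S2** If one of these pairs has $z(u)\ne w(u)$ for some $u\in C$, restrict $J$ by $x(u)=z(u)$, delete $u$ from $C$, and go to S1.

**S3** Draw a new uniform word $w$. If $w\in J_C$, restrict $J$ by $x|_C=w$. Otherwise stop with failure.

After the last class a single point remains, and it is returned if it has the required parities. The minimizations supply a point of each restricted system.

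**Theorem 5.3.** *The Parity Algorithm runs in time polynomial in $n$. If $S\ne\emptyset$, it returns a member of $S$ with probability at least $2^{-N(4N+2)}$.*

*Proof.* Step S1 is executed at most $n+1$ times for each class. In S2 we have $(z|_C)\oplus u\notin J_C$ by the choice of $z$, so $S$ stays nonempty by Lemma 5.1.

If $|J_C|<2^{|C|-1}$, an execution of S1 leads to S3 with probability at most $1/(2n+2)$. Thus, with probability at least $1/2$, step S3 is entered with $|J_C|\ge2^{|C|-1}$. By Lemma 5.2, the new word then belongs to $S_C$ with probability at least $2^{-4N-1}$.

Conditional on $S$ being nonempty before a class is treated, it is therefore nonempty afterwards with probability at least $2^{-4N-2}$. ■

### 5.2 Prescribed sums

The following formula reduces sums to parities. It is in the spirit of Lovász's analysis of the distance from a jump system to a box [11]. Define

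$$\varphi^+(k)=k,\qquad\varphi^-(k)=-k,\qquad\varphi^0(k)=(k\bmod2)\in\{0,1\}.$$

**Lemma 5.4.** *For every $c\in\mathbf{Z}^N$,*

$$\min_{x\in J}\|\hat x-c\|_1=\max_{\sigma\in\{+,-,0\}^N}\ \min_{x\in J}\ \sum_{i=1}^N\varphi^{\sigma_i}(x(V_i)-c_i). \tag{5.2}$$

*Proof.* Each of the three functions is at most $|k|$, which gives "$\ge$". For equality, we replace the absolute values on the left one at a time without changing the minimum.

Fix $i$, and suppose that each class $j\ne i$ carries a function $\varphi_j\in\{|\cdot|,\varphi^+,\varphi^-,\varphi^0\}$. Put

$$\gamma(k)=\min\Big\{\sum_{j\ne i}\varphi_j(x(V_j)-c_j)\ \Big|\ x\in J,\ x(V_i)-c_i=k\Big\}.$$

We first prove

$$\gamma(k)+\gamma(l)\ge\gamma(k+2)+\gamma(l-2)\qquad(l\ge k+3). \tag{5.3}$$

Consider $\psi(y)=\sum_{j\ne i}\varphi_j(-y(j)-c_j)$ on the integer vectors of even coordinate sum with $-n\le y(j)\le0$ for $j\ne i$ and with one extra coordinate $y(0)\in\{0,1\}$. This function is M-convex. Indeed, in (2.1) we take $t=s$ if the two points differ by at least two in the coordinate of $s$. Otherwise we take $t$ in another coordinate where their difference is odd.

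Form the direct sum of $\psi$ and the zero function on $J$. Aggregate $V_i$ into one coordinate. For each $j\ne i$, aggregate $V_j$ together with $y(j)$ and fix the sum to zero. Up to translation, the result is an M-convex function of $(k,y(0))$ with value $\gamma(k)$, where $y(0)$ alternates with the parity of $k$. If $l-k$ is even, one exchange gives (5.3). If $l-k$ is odd, two successive exchanges starting in the coordinate $y(0)$ give (5.3).

Let $\mu=\min_k(\gamma(k)+|k|)$, and let $L$ be the set of minimizers. Since $\varphi_j(k)\equiv k\pmod2$ and $J$ has constant parity,

$$\gamma(k)+|k|\ge\mu+2\qquad(k\notin L). \tag{5.4}$$

We must find $\sigma_i$ such that $\gamma(k)+\varphi^{\sigma_i}(k)\ge\mu$ for all $k$.

Suppose that $L$ contains some $l>0$ and no negative number. We take $\sigma_i=+$. The inequality $\gamma(k)+k\ge\mu$ is clear for $k\ge0$, and follows from (5.4) for $k=-1$. For $k\le-2$, downward induction and (5.3) give

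$$(\gamma(k)+k)+\mu\ge(\gamma(k+2)+k+2)+(\gamma(l-2)+l-2)\ge2\mu .$$

Symmetrically, we take $\sigma_i=-$ if $L$ contains a negative number and no positive one.

In the remaining cases, $L=\{0\}$ or $L$ contains numbers of both signs, and we take $\sigma_i=0$. The required inequality is clear for $|k|\le1$. By symmetry it is enough to show that $\gamma(k)\ge\gamma(k-2)$ for $k\ge2$.

If $L$ contains some $l<0$, then $|l+2|\le|l|$ implies $\gamma(l+2)\ge\gamma(l)$, and we apply (5.3) to the pair $(l,k)$. If $L=\{0\}$, then $\gamma(2)\ge\gamma(0)$ by (5.4), and for $k\ge3$ we apply (5.3) to the pair $(0,k)$. ■

**Theorem 5.5.** *Let an even delta-matroid $J$ be given by a membership oracle and one member, together with a partition into $N$ classes and $c\in\mathbf{Z}^N$. If some $x\in J$ has $\hat x=c$, a randomized algorithm finds such a point with probability at least $1/2$ in time $2^{\mathrm{O}(N^2)}\,\mathrm{poly}(n)$.*

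*Proof.* Fix $\sigma$ in (5.2). Let $g(x)$ be the sum of the terms with $\sigma_i\ne0$, an affine function, and let $J_\sigma$ be the even delta-matroid of its minimizers.

The inner minimum in (5.2) is attained on $J_\sigma$. Indeed, from any $x\in J\setminus J_\sigma$, some step of length two decreases $g$ by at least one, by Theorem 2.2(1). This step changes at most one coordinate in the classes with $\sigma_i=0$, so it increases the sum of the other terms by at most one.

To evaluate (5.2), it therefore suffices to decide which of the $2^N$ parity patterns occur in each of the $3^N$ systems $J_\sigma$. By Theorem 5.3, $2^{\mathrm{O}(N^2)}\log(2n)$ repetitions make each decision correct with probability at least $1-1/(2n\cdot6^N)$.

We now fix the coordinates one at a time. A coordinate is set to $0$ if the restricted system is nonempty and has value zero in (5.2), and to $1$ otherwise. This takes at most $n$ evaluations, all of which are correct with probability at least $1/2$. The final point is checked directly. ■

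**Theorem 5.6.** *Let a constant-parity jump system $J\subseteq[-K,K]^V$ be given by a membership oracle and one member. There is a randomized algorithm with running time*

$$2^{\mathrm{O}((2\Delta+1)^{2m})}\,\mathrm{poly}(n,\log K)$$

*that returns either a point $x\in J$ with $Ax=b$ or failure. If such a point exists, it fails with probability at most $1/2$.*

*Proof.* Apply Lemma 4.5 with $f=0$, and restrict $J$ to the box $\|x-x^\circ\|_\infty\le2R$. After a translation, split each coordinate into $4R$ coordinates with values in $\{0,1\}$. By Theorem 2.3(2), this gives an even delta-matroid on $4Rn$ elements, whose oracle we can simulate.

Partition these elements into $N$ classes according to their columns in $A$. The value of $Ax$ depends only on the class sums, and by Lemma 4.5 at most $(4R+1)^N$ vectors of class sums need be considered. Apply Theorem 5.5 to each one that satisfies the equations. The time bound follows because both $N$ and $\log R$ are $\mathrm{O}((2\Delta+1)^m)$. ■

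## 6 Complexity of Minimization

Partition $V$ into $N$ classes according to the columns of $A$. Call $x\in J$ *class-optimal* if it minimizes $f$ among the points with class sums $\hat x$. Put $\hat J=\{\hat x\mid x\in J\}$.

**Lemma 6.1.** *There is an absolute constant $C_0$ with the following property. Let $f$ be M-convex on a finite set $J$, let $x$ be class-optimal, and let $c\in\hat J$ satisfy $\|c-\hat x\|_1=2$. Then some class-optimal $y$ has $\hat y=c$ and $\|y-x\|_1\le C_0N$.*

*Proof.* Choose a class-optimal $y$ with $\hat y=c$ nearest to $x$, and fix a class $V_i$. Divide it into $P=\{v\in V_i\mid y(v)\ge x(v)\}$ and $Q=V_i\setminus P$.

Restrict $f$ to $[x,y]$ and aggregate along $P$, $Q$ and the other classes. For each $j\ne i$ with $c_j=x(V_j)$, fix the $j$th sum to that value. We obtain an M-convex function of at most four variables. Prescribing the remaining class sums amounts to at most three equations with coefficients in $\{0,1\}$.

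The images of $x$ and $y$ are optimal for their respective right-hand sides, which differ by at most two. By Theorem 4.3(2), the problem for $y$ has an optimal solution within an absolute distance $C_0$ of the image of $x$.

This solution is the image of a class-optimal $y'\in[x,y]$ with class sums $c$, and the choice of $y$ forces $y'=y$. Hence

$$\sum_{v\in V_i}|y(v)-x(v)|=|y(P)-x(P)|+|y(Q)-x(Q)|\le C_0 .$$

Summing over $i$ proves the lemma. ■

**Theorem 6.2.** *In the oracle model of Section 2, $\mathrm{P}(b)$ can be solved deterministically in time*

$$(2m\Delta)^{\mathrm{O}(mN)}\,n^{\mathrm{O}(N)}\,\mathrm{poly}(\log K,\log W).$$

*Proof.* The point $x^\circ$ of Lemma 4.5 is class-optimal. Starting from its class sums, search the points of $\hat J$ within $l_1$-distance $2R$ by steps of length two, and store a class-optimal preimage of each point reached.

By Lemma 6.1, each step requires the inspection of at most $(2n+1)^{C_0N}$ points. Since $\hat J$ is a constant-parity jump system, the search reaches all its points in this ball, of which there are at most $(4R+1)^N$.

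By Lemma 4.5, the best stored point with $Ax=b$ is optimal. If there is none, $\mathrm{P}(b)$ is infeasible. ■

The order of the exponent of $n$ cannot be improved. As in the lower bound for matroid parity [6], we hide one solution among many candidates. Here the exchange axiom makes the hidden set affect some of its supersets as well. An ordering of each class ensures that every query still tests at most one candidate.

**Theorem 6.3.** *The following worst-case bounds hold for randomized algorithms that are correct with probability at least $2/3$. In both, $n$ is any positive multiple of $N$.*

(1) *For every even $N$, minimizing a linear function with weights in $\{1,\dots,n\}$ over an even delta-matroid, subject to $N$ prescribed class sums, requires at least $(n/N)^N/(3n)$ membership queries.*

(2) *For every $m\ge2$ and $\Delta\ge1$, there is $N\ge(2\Delta+1)^{0.3(m-1)}$ such that solving $\mathrm{P}(b)$ requires at least $(n/N)^N/3$ evaluations of $f$. This holds even if $A$ has $N$ distinct columns, $J\subseteq\{0,1\}^V$, and $W$ is polynomial in $n$.*

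*Proof.* We use (3.1) with $r=n/N$, and give the empty set as the initial point. Let the element $(i,j)$ have weight $w(i,j)=j$. For $e(X)=0$, let $\mathrm{top}(X)$ be the transversal consisting of the heaviest element of $X$ in each class. Every other transversal in $X$ has weight at most $w(\mathrm{top}(X))-1$.

In each part we construct a base instance and a modified instance for each of a number of transversals $T^*$. The modified instance has a different answer, but its oracle differs from the base oracle only on sets $X$ with $e(X)=0$ and $\mathrm{top}(X)=T^*$. On the base instance, a correct algorithm must query such a set with probability at least $1/3$ for each $T^*$. Its number of queries is thus at least one third of the number of choices of $T^*$.

(1) Choose $\beta$ such that at least $r^N/n$ transversals have weight $\beta$. Put $\theta=0$. Let $\kappa(T)=0$ if $w(T)>\beta$, and $\kappa(T)=1$ otherwise. Then $\operatorname{argmin}F$ is an even delta-matroid by Theorem 3.3. We minimize $w$ over it with all class sums equal to one.

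For a transversal $T^*$ of weight $\beta$, the modified instance has $\kappa(T^*)=0$. A set containing $T^*$ with a different top already contains a transversal of weight greater than $\beta$, so the oracles differ only as described. The set $T^*$ is the unique optimum of the modified instance and is infeasible in the base instance.

(2) Put $k=\lfloor\log_3(2\Delta+1)\rfloor$. Let $B\subseteq[0,\Delta]$ be the set of the $2^k$ integers that have $k$ ternary digits, each $0$ or $1$. Let $a_1,\dots,a_N$ be the vectors of $B^{m-1}$. Then $N$ is even, and $9^k>2\Delta+1$ gives $N\ge(2\Delta+1)^{0.3(m-1)}$. No $a_i$ is the midpoint of two others. Impose the $m$ equations

$$|X|=N,\qquad\sum_{i=1}^N|X\cap V_i|\,a_i=\sum_{i=1}^Na_i .$$

The feasible sets with $e(X)=0$ are exactly the transversals. No feasible set has $e(X)=2$. Indeed, suppose that $V_j$ and $V_l$ are the two classes met in an even number of elements. If these numbers are $2$ and $0$, all other classes are met once, and $a_j=a_l$. If both are $0$, one class $V_i$ is met three times and the rest once, and $2a_i=a_j+a_l$. Both conclusions are impossible.

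Put $\theta=1$, $\delta=1/(2n)$ and $\kappa(T)=3-\delta w(T)$, and let $f=F+\delta w$. Every transversal has value $3$, and every other feasible set has value at least $4$.

For an arbitrary transversal $T^*$, the modified instance decreases $\kappa(T^*)$ by $\delta/2$. We still have $\kappa\ge2$, so Theorem 3.3 applies. The minimum in (3.1) is still attained at $\mathrm{top}(X)$, so the oracles differ only as described. The optimal value becomes $3-\delta/2$, attained only at $T^*$. There are $r^N$ choices of $T^*$, and multiplication by $4n$ makes $f$ integer-valued. ■

**Remark 6.4.** For a matroid, the problem in Theorem 6.3(1) is weighted matroid intersection and is solvable in polynomial time for all $N$. The lower bound thus separates even delta-matroids from matroids. Together with Theorem 5.5, it also separates optimization from feasibility on even delta-matroids.

**Remark 6.5.** The difficulty persists when the oracle is an explicit polynomial-time program. In part (1), set $\kappa(T)=0$ also for each transversal of weight $\beta$ that is a clique of a given $N$-partite graph on $V$. Membership is easy to decide, since it depends only on $e(X)$ and $\mathrm{top}(X)$. Trying all $\beta$ solves the multicolored clique problem, so a fixed-parameter algorithm would imply $\mathrm{FPT}=\mathrm{W}[1]$.

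## 7 Concluding Remarks

Three questions remain open. First, we do not know whether the Parity Algorithm can be made deterministic. Second, the factor $2^{\mathrm{O}(N^2)}$ in Theorem 5.5 may not be optimal, since Example 3.2 forces only a single exponential in $N$. Third, the smallest valid radius in Theorem 4.3(1) lies between $\Delta^m$ and $(6m\Delta)^{4m+1}$, and we have not determined its exponent.

## A Proof of Theorem 3.3

The sets of even size form an even delta-matroid, so Theorem 2.2(2) applies. Let $X$ and $Y$ differ in exactly four elements $a,b,c,d$. We must divide these into two pairs, say $ab$ and $cd$, such that

$$F(X)+F(Y)\ge F(X\oplus a\oplus b)+F(X\oplus c\oplus d). \tag{A.1}$$

The *pattern* of a set is the vector of parities of its class sums. Note that $F\ge\theta e$ and $F\ge2\theta$ everywhere.

Suppose first that the four elements lie in distinct classes. Every pairing preserves the sum of the two values of $e$. The six sets arising from the three pairings have distinct patterns, so at most one has $e=0$. A pairing that avoids this set satisfies (A.1).

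Otherwise we may assume that $a,b\in V_i$. The pairing $ab,cd$ preserves the patterns of $X$ and $Y$, so (A.1) holds with equality if $e(X),e(Y)>0$. By symmetry, assume that $e(X)=0$.

*Case 1: $c,d\notin V_i$.* Both $X\oplus a\oplus c$ and $X\oplus b\oplus d$ have $e=2$. Their values sum to $4\theta\le F(X)+F(Y)$.

*Case 2: exactly three of the elements lie in $V_i$.* Let the transversal $T\subseteq X$ attain $F(X)$. Two of the three elements are not in $T$. Flipping them in $X$ keeps the pattern and keeps $T$ as a subset, so the value does not increase. Flipping them in $Y$ keeps the pattern, and hence the value, because $e(Y)=2$.

*Case 3: all four elements lie in $V_i$.* All sets $Z$ under consideration have $e(Z)=0$ and agree outside $V_i$. Thus $F(Z)=\min\{h(u)\mid u\in Z\cap V_i\}$ for a fixed function $h$ on $V_i$. Let $u\in X$ and $v\in Y$ attain $F(X)$ and $F(Y)$. It suffices that one of the two new sets contain $u$ and the other contain $v$.

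The new sets have the same union and intersection as $X$ and $Y$. Hence any pairing works if $u$ or $v$ lies in $X\cap Y$. Otherwise $u\in X\setminus Y$ and $v\in Y\setminus X$, and we pair $u$ with $v$. ■
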